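# Bias and local power of goodness of fit tests under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_i)$ be a stationary, geometrically β-mixing process on $[0,1]^d$ with bounded bivariate densities. The bounds are known, and the dependence is otherwise unknown. We ask how nearly unbiased a randomized test of uniformity of the marginal density can be without losing power. For Hölder alternatives of order $s$ separated in $L_1$, a test with bias $e^{-\Lambda_n}$ can attain the minimax rate of the independent case if and only if $\Lambda_n=O(n^{\min\{1/2,\,4s/(4s+d)\}})$. Beyond this threshold, and for $\Lambda_n\le n/\log n$, we find the best rate up to a logarithmic factor. For alternatives at distance $n^{-1/2}$ in a fixed bounded direction, the size can be made exact to within $e^{-\Lambda_n}$ with an arbitrarily small loss of local power if $\Lambda_n=o(\sqrt n)$. If $\Lambda_n/\sqrt n\to\infty$, every test of this accuracy has trivial local power against independent observations.

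## 1 Introduction

A test of $H_0:\{f=f_0\}$, where $f$ is the marginal density of a time series, must be calibrated without knowing the serial dependence. Gouriéroux and Tenreiro [9] showed that the kernel statistics of Bickel and Rosenblatt [4] can be so calibrated, in the limit, for geometrically β-mixing processes. They also found that several of the resulting tests are locally biased: some alternatives are rejected less often than the null hypothesis. Their analysis is asymptotic and concerns particular statistics. It leaves open whether bias is inherent in the problem, and how much power its removal would cost.

For independent observations, exactly unbiased tests exist (Lehmann [14], Cohen and Sackrowitz [5]). Under dependence, work has concentrated on the error in the size, mostly for tests on a mean, and the usual bounds are powers of $n$. Götze and Künsch [8] prove second order correctness of the block bootstrap. Jansson [11] obtains an error $O(n^{-1}\log n)$ in a Gaussian location model, and Lazarus, Lewis and Stock [13] derive a size-power frontier in that model for the usual families of variance estimators. When the dependence is too weakly restricted, size or power can break down (Preinerstorfer and Pötscher [17]). We know of no result giving the best compromise among all tests for a nonparametric class of mixing processes.

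We determine this compromise for the uniform density $f_0$ on $[0,1]^d$, under mixing assumptions of the type used in [9]. Randomized tests are allowed. Put

$$r_n=n^{-2s/(4s+d)},\qquad b_n=n^{\min\{1/2,\;4s/(4s+d)\}}.\tag{1}$$

The first sequence is the minimax separation rate for independent observations and Hölder smoothness $s$ (Ingster [10], Arias-Castro, Pelletier and Saligrama [2]). Our main result is that the logarithm of the smallest bias compatible with this rate has exact order $-b_n$. The bias can thus be smaller than every power of $n$ at no cost in rate, but it cannot be exponentially small in $n$. The exponent changes at $s=d/4$.

Section 2 states the assumptions and shows that an exactly unbiased test has no power against independent observations. Section 3 constructs the tests. Their rejection probability is computed from bounded martingales, so no normal approximation enters the level. Section 4 contains the main lower bound, which applies to all tests, and the resulting frontier between bias and separation rate. Section 5 treats the local alternatives $f_0+a_n\gamma$ of [9]. The proofs are in four appendices.

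Several ingredients are borrowed. Martingale bets on bounded variables are developed by Waudby-Smith and Ramdas [20], and Koning and van Meer [12] represent a test by its conditional rejection probabilities. Obtaining unbiasedness from two independent copies goes back to [14]. Estimating a direction on one part of the sample and testing it on another is analysed by Gerber, Han and Polyanskiy [7]. Analytic properties of power functions are a classical tool for similar tests (Linnik [15]; see also McCormack [16]). Rare excursions that hide a mean come from Bahadur and Savage [3], and switching processes are used for impossibility results by Ryabko [18]. The main new step is an extrapolation of the rejection probability through excursions of successively doubled lengths.

## 2 The testing problem

### 2.1 First assumptions

Throughout, $f_0=1$ on $[0,1]^d$ and $\alpha\in(0,1/2]$. Integrals and norms of functions refer to Lebesgue measure. The coefficient $\beta(i)$ is the total variation distance between the joint law of $(X_j)_{j\le0}$ and $(X_j)_{j\ge i}$ and the product of their laws [19].

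**Assumptions on the process (P)**

Constants $M\ge2$ and $\rho\in(0,1)$ are given. The process is strictly stationary and, for every $i\ge1$, $\beta(i)\le M\rho^i$ and $(X_0,X_i)$ has a density $f_i\le M$.

We write $\mathcal P$ for this class and $\mathcal P_\ell$ for its subclass with $\beta(\ell)=0$. In [9] the conditional densities are assumed bounded, which implies the bound on $f_i$. The processes used in our lower bounds also satisfy that stronger assumption.

**Assumptions on the alternatives (S)**

Constants $s,L>0$ are given. The function $\gamma=f-1$ has partial derivatives up to order $\lceil s\rceil-1$ bounded by $L$. Those of highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

We write $\mathcal A(r)$ for the set of processes in $\mathcal P$ that satisfy (S) and $\|f-1\|_1\ge r$.

### 2.2 Bias and size distortion

A test is a measurable function $\psi(X_1,\dots,X_n)\in[0,1]$, the probability of rejecting $H_0$.

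**Definition 2.1** *A test is $\eta$-similar on a class of processes if $|E\psi-\alpha|\le\eta$ for the members that satisfy $H_0$. It is $\eta$-unbiased if $E\psi\le\alpha+\eta$ for these members and $E\psi\ge\alpha-\eta$ for all the others.*

Unbiasedness on $\mathcal P$ is required against all alternatives, smooth or not. It cannot usefully hold with $\eta=0$.

**Proposition 2.2** *A test that is $0$-unbiased on $\mathcal P$ has power $\alpha$ against every i.i.d. process in $\mathcal P$.*

### 2.3 The separation rates

For $\ell>0$ define

$$r(n,\ell)=\max\left\{r_n,\ \Big(\frac{\ell}{n^{3/2}}\Big)^{\frac{2s}{4s+d}},\ \Big(\frac{\ell}{n^{2}}\Big)^{\frac{s}{2s+d}},\ \frac{\ell}{n}\right\}.\tag{2}$$

Then $r(n,\ell)=r_n$ exactly when $\ell\le b_n$, and $r(n,\ell)/r_n\to\infty$ when $\ell/b_n\to\infty$. Also $r(n,u\ell)\le u\,r(n,\ell)$ for $u\ge1$.

The same four terms arise from the sample complexity of differentially private testing found by Acharya, Sun and Zhang [1], with privacy parameter $1/\ell$ and $r^{-d/s}$ cells. We use no result on privacy.

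## 3 Goodness of fit tests

### 3.1 The test statistics

Fix an integer $1\le\ell\le n/12$. Put $m=\lceil2\log n/\log(1/\rho)\rceil$ and $\ell'=\max(\ell,m)$. Cut the sample into three consecutive segments of length $n_1=\lfloor n/3\rfloor$. The first segment is used to compute a bounded function $g$ with $\int g=0$.

In the second segment take $k=\lfloor n_1/(2\ell')\rfloor$ blocks of $\ell'$ consecutive observations, each preceded by $\ell'$ discarded ones. Let $Y_j$ be the sum of $g(X_i)$ over block $j$. Given $\lambda>0$ with $\lambda\ell'\sup|g|\le1/4$, set

$$W_0=\alpha,\qquad W_j=W_{j-1}+\lambda W_{j-1}(1-W_{j-1})Y_j.\tag{3}$$

All the $W_j$ lie in $(0,1)$. Compute $\widetilde W_k$ in the same way from the third segment, and define

$$\psi=\alpha+\frac{(W_k-\alpha)(\widetilde W_k-\alpha)}{1-\alpha}.\tag{4}$$

Since $\alpha\le1/2$, we have $0\le\psi\le1$. If the first segment and the blocks are independent, (3) is a martingale under $H_0$ whatever the dependence inside the blocks, and the conditional mean of $\psi-\alpha$ is a square under every alternative.

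### 3.2 Estimation of the direction

The function $g$ must have a small supremum and still be correlated with $f-1$. Simply truncating a histogram would create a bias that depends on the unknown dependence. We therefore stop the count in each cell when it becomes too large.

Let $r$ be the target separation. Divide $[0,1]^d$ into $D\asymp r^{-d/s}$ equal cubes $Q_1,\dots,Q_D$, as specified in Appendix B. In the first segment take $k_0=\lfloor n_1/(2m)\rfloor$ blocks of length $m$, separated by gaps of length $m$. For a large constant $K$ put

$$n_0=k_0m,\qquad \chi=K\max\big\{r,\sqrt{D/n},\,D/n\big\},\qquad \tau=\chi n_0/D.$$

Let $S_j^a$ be the number of points of the first $j$ blocks that fall in $Q_a$, minus $jm/D$. Let $T_a$ be the first $j$ with $|S_j^a|\ge\tau$, or $k_0$ if there is none. Define

$$\tilde g=\frac D{n_0}\sum_aS^a_{T_a}\mathbb 1_{Q_a},\qquad \bar g=\min(\tilde g,2\chi),\qquad g=\bar g-\int\bar g.\tag{5}$$

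### 3.3 Level and power

**Theorem 3.1** *Let $\varepsilon>0$. There is $C=C(\alpha,\varepsilon,d,s,L,M,\rho)$ such that, for all large $n$ and all $1\le\ell\le n/12$, there is a test with the following properties.*

(i) *It is $\eta$-similar and $\eta$-unbiased on $\mathcal P$ with $\eta=Mn\rho^{\ell}$, and on $\mathcal P_\ell$ with $\eta=0$.*

(ii) *Its power is at least $1-\varepsilon$ on $\mathcal A(C\,r(n,\ell))$.*

The test is (3)–(5) with suitable constants. Part (ii) covers dependent alternatives. For comparison, keeping one observation in $\ell$ would give (i) with the rate $(\ell/n)^{2s/(4s+d)}$, which is suboptimal as soon as $\ell\to\infty$. The present test keeps the rate $r_n$ up to $\ell\asymp b_n$.

## 4 Local power analysis

### 4.1 A bound for all tests

**Theorem 4.1** *Let $\varepsilon>0$. There are $c,C>0$, depending on $\varepsilon,d,s,L,\rho$, such that the following holds for all large $n$ and all integers $b_n\le\ell\le n/\log n$. If a test is $\eta$-similar or $\eta$-unbiased on $\mathcal P_\ell$, with*

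$$\eta\le\exp\{-C\ell\log(2+\ell/b_n)\},$$

*then its power is at most $\alpha+\varepsilon$ against some i.i.d. process in $\mathcal A(c\,r(n,\ell))$.*

The mechanism is simplest in a single direction. A departure of size $r$ can be cancelled in the marginal density by excursions of length $\ell$, and most samples contain no excursion if $\ell\gg nr$. Assumption (P) allows such excursions only with probability of order $\rho^\ell$, which is far too small for this cancellation. But the rejection probability is a polynomial in the frequency of the excursions. If it is constant to very high accuracy at the permitted frequencies, it remains nearly constant at the frequency needed to hide the alternative.

### 4.2 The frontier

Fix $0<\varepsilon<1-\alpha$. Let $R_n(\eta)$ be the infimum of the $r$ for which some test is $\eta$-unbiased on $\mathcal P$ and has power at least $1-\varepsilon$ on $\mathcal A(r)$.

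**Corollary 4.2** *Let $\Lambda_n\to\infty$.*

(i) *We have $R_n(e^{-\Lambda_n})=O(r_n)$ if and only if $\Lambda_n=O(b_n)$.*

(ii) *If $\Lambda_n\le n/\log n$, there are $c,C>0$ such that, for large $n$,*

$$c\,r\Big(n,\frac{\Lambda_n}{\log(2+\Lambda_n/b_n)}\Big)\le R_n(e^{-\Lambda_n})\le C\,r(n,\Lambda_n).$$

(iii) *For $1\le\ell\le n/\log n$, the best separation among tests that are exactly unbiased on $\mathcal P_\ell$ is of order $r(n,\ell)$.*

*The same statements hold with similarity in place of unbiasedness.*

The orders in (i) and (iii) are sharp. In (ii) a logarithmic gap remains when $\Lambda_n/b_n\to\infty$, and we do not know which side is correct. The results concern $L_1$ separation, and the tests use the constants in (P) and (S).

## 5 Local unbiasedness in a fixed direction

We now drop (S). Let $h$ be measurable with $|h|\le1$ and $\int h=0$. Write $\sigma^2(h)=\sum_{i\in\mathbb Z}\mathrm{Cov}(h(X_0),h(X_i))$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

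**Theorem 5.1** *Let $\varepsilon>0$.*

(i) *There is $C$ such that, for large $n$ and $1\le\ell\le n/12$, some test satisfies Theorem 3.1(i) and has power at least $1-\varepsilon$ against every process in $\mathcal P$ with $\int hf\ge C(n^{-1/2}+\ell/n)$.*

(ii) *Let $0\le\Lambda_n=o(\sqrt n)$. For large $n$ there are tests $\psi_n$, $e^{-\Lambda_n}$-similar on $\mathcal P$, such that*

$$\limsup_n\big|E\psi_n-\{1-\Phi(z_\alpha-\delta/\sigma)\}\big|\le\varepsilon$$

*along every sequence in $\mathcal P$ with $\sqrt n\int hf\to\delta\in\mathbb R$ and $\sigma^2(h)\to\sigma^2>0$.*

(iii) *Let $\sqrt n\le\Lambda_n\le n/\log n$, and let $\psi_n$ be $e^{-\Lambda_n}$-similar or $e^{-\Lambda_n}$-unbiased on $\mathcal P$. Let $\gamma$ be bounded with $\int\gamma=0$. Under i.i.d. observations with density $1+a_n\gamma$, we have $E\psi_n\to\alpha$ whenever*

$$a_n=o\Big(\frac{\Lambda_n}{n\log(2+\Lambda_n/\sqrt n)}\Big).$$

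The limit in (ii) is the local power of the one-sided test on the mean of $h(X_i)$ with known long-run variance. We prove similarity for that test, not unbiasedness.

Part (iii) gives a minimal sequence in the sense of [9], for independent alternatives, that is common to all tests of the stated accuracy. It includes $a_n=n^{-1/2}$ whenever $\Lambda_n/\sqrt n\to\infty$; values $\Lambda_n>n/\log n$ are covered by reducing $\Lambda_n$. So a size error $\exp(-o(\sqrt n))$ costs arbitrarily little local power, while requiring an error of smaller logarithmic order than $-\sqrt n$ removes all of it.

# APPENDICES

## A Preliminary results

### A.1 Blocks and variances

If $k+1$ successive groups of observations are separated by gaps of length at least $\ell$, their joint law is within $k\beta(\ell)$ of the product of their laws in total variation. This follows by induction from the definition of $\beta$.

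There is $A=A(M,\rho)$ such that, on $\mathcal P$,

$$\mathrm{Var}\sum_{i=1}^pg(X_i)\le Ap\int g^2.\tag{6}$$

Indeed $f\le M$, so $|f_i-f\otimes f|\le M^2$, while $\|f_i-f\otimes f\|_1\le2\beta(i)$. By the Cauchy–Schwarz inequality, $|\mathrm{Cov}(g(X_0),g(X_i))|\le M\sqrt{2\beta(i)}\int g^2$, and this is summable.

### A.2 Cell averages

The following inequality is the $L_1$ form of a device in [10] and [2]. Let $\kappa$ be a multiple of $q=\lceil s\rceil$ and $D=\kappa^d$. Let $\gamma_a$ be the average of $\gamma$ on $Q_a$. Under (S), there are $c_0,C_0>0$ with

$$D^{-1}\sum_a|\gamma_a|\ge c_0\|\gamma\|_1-C_0\kappa^{-s}.\tag{7}$$

To see this, group the cells into cubes of $q^d$ cells. On each such cube, $\gamma$ is within $O(\kappa^{-s})$ of a polynomial of degree less than $q$. A polynomial of this degree is determined by its $q^d$ cell averages. In dimension one this holds because vanishing averages give $q$ zeros, and the general case follows by tensor products. Equivalence of norms in finite dimension and scaling give (7).

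### A.3 Proof of Proposition 2.2

Let $f\ne1$ be the density of an i.i.d. member of $\mathcal P$. Choose $w>0$ so small that $f'=(1-wf)/(1-w)$ is a density bounded by $\sqrt2$.

Consider a stationary two-state chain which keeps its state with probability $t$, and otherwise redraws it with probabilities $(w',1-w')$. Given the chain, draw independent observations from $f$ or $f'$ according to the state. For small $t$ and $w'$ near $w$ this process is in $\mathcal P$. It satisfies $H_0$ exactly when $w'=w$.

The rejection probability is a polynomial in $(w',t)$. By unbiasedness and continuity it equals $\alpha$ for $w'=w$ and small $t$, hence for $w'=w$ and all $t$. At $t=1$ this reads $wE_f\psi+(1-w)E_{f'}\psi=\alpha$. Both expectations are at least $\alpha$, so both equal $\alpha$. ∎

## B Level and power of the tests

### B.1 The level

Replace the joint law of the first segment and the $2k$ later blocks by the product of their laws. This changes $E\psi$ by at most $2k\beta(\ell')\le Mn\rho^\ell$, and by nothing on $\mathcal P_\ell$. Given $g$, the variables $W_k$ and $\widetilde W_k$ are now independent with a common mean $w(g)$. Hence

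$$E\psi=\alpha+\frac{E\{w(g)-\alpha\}^2}{1-\alpha}\ge\alpha.$$

Under $H_0$ each $Y_j$ has conditional mean $\ell'\int g=0$, so $w(g)=\alpha$. This proves Theorem 3.1(i) for every admissible $g$ and $\lambda$.

In the rest of this appendix we treat all blocks, including those of the first segment, as independent. The error in any probability is at most $Mn\rho^m\le M/n$.

### B.2 Growth of the martingale

**Lemma B.1** *Let $g$ be fixed, with $|g|\le G$, $\int g^2\le v$ and $\int gf\ge\Delta>0$. Suppose $x>0$ satisfies*

$$4xG\le k\Delta,\qquad Ax^2v\le k\ell'\Delta^2,\tag{8}$$

*and take $\lambda=x/(k\ell'\Delta)$. Then, with probability at least $1-64/x^2-16/x$,*

$$\log\frac{W_k}{1-W_k}\ge\log\frac\alpha{1-\alpha}+\frac x4.$$

*Proof.* Put $y_j=\lambda Y_j$ and $\mu=Ey_j$. By (6) and (8), we have $|y_j|\le1/4$, $k\mu\ge x$ and $k\,\mathrm{Var}\,y_j\le1$. At step $j$ the log odds increase by

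$$\log\{1+(1-W_{j-1})y_j\}-\log(1-W_{j-1}y_j)\ge y_j-y_j^2\ge\frac\mu2+(y_j-\mu)-2(y_j-\mu)^2.$$

Sum over $j$. Chebyshev's inequality gives $\sum(y_j-\mu)\ge-x/8$ except with probability $64/x^2$. Markov's inequality gives $2\sum(y_j-\mu)^2\le x/8$ except with probability $16/x$. ∎

Taking $g=h$, $G=v=1$, $x$ large and $\Delta=C(n^{-1/2}+\ell/n)$ proves Theorem 5.1(i).

### B.3 The estimated direction

Let $r=C\,r(n,\ell)$. We may assume $r\le2$, since otherwise $\mathcal A(r)$ is empty and $\psi=\alpha$ will do. Take for $\kappa$ the smallest positive multiple of $q$ with $C_0\kappa^{-s}\le c_0r/2$. Then $D\asymp r^{-d/s}$, and (7) gives

$$D^{-1}\sum_a|\gamma_a|\ge c_1r,\qquad c_1=\min(1,c_0/2).$$

Since $m\le b_n$ for large $n$, we have $r(n,\ell')=r(n,\ell)$. By (2), the three quantities

$$\frac{\ell'\max\{r,\sqrt{D/n},D/n\}}{nr^2},\qquad\frac1{nr^2},\qquad\frac D{n^2r^4}\tag{10}$$

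are uniformly as small as we wish when $C$ is large.

*i) Size of $g$.* For $K$ and $n$ large, $\tau\ge\max(1,m/D)$. Since a downward step of $S^a$ is at most $m/D$, we get $|\bar g|\le2\chi$ and $|g|\le4\chi$. Also $\int|\bar g|\le\int|\tilde g|\le2$. Treating $D\le n$ and $D>n$ separately,

$$\int g^2\le4\min(\chi^2,\chi)\le4K^2(r^2+D/n).\tag{11}$$

*ii) The drift.* An increment of $S^a$ has mean $m\gamma_a/D$. Therefore $\int\gamma\tilde g=V+R$, where

$$V=\frac1{Dk_0}\sum_a\gamma_a^2T_a$$

and $R$ is the final value of a martingale. Its $j$th increment is $1/n_0$ times the centred sum, over block $j$, of the function $\sum_a\gamma_a\mathbb 1\{T_a\ge j\}\mathbb 1_{Q_a}$. By (6), its conditional variances add up to at most $AV/n_0$.

Put $p_a=\min\{1,\chi/(2|\gamma_a|)\}$ and $V_0=D^{-1}\sum_a\gamma_a^2p_a$. Keeping only the cells with $|\gamma_a|\ge c_1r/2$ shows that $V_0\ge c_1^2r^2/4$.

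Before time $p_ak_0$, the mean of $S^a$ is at most $\tau/2$ in absolute value. Kolmogorov's inequality and (6) give

$$P(T_a<p_ak_0)\le\frac{4An_0}{D\tau^2}=O(K^{-2}).$$

Markov's inequality, applied to $D^{-1}\sum_a\gamma_a^2p_a\mathbb 1\{T_a<p_ak_0\}$, then yields $P(V<V_0/2)=O(K^{-2})$.

The inequality of Dubins and Savage [6] states that a square integrable martingale $N$ started at zero, with accumulated conditional variance $\langle N\rangle$, satisfies $P(N_j\ge a\langle N\rangle_j+b\text{ for some }j)\le1/(1+ab)$ for $a,b>0$. With $a=n_0/(2A)$ and $b=V_0/8$ it gives

$$P(-R\ge V/2+V_0/8)\le16A/(n_0V_0).$$

Thus $\int\gamma\tilde g\ge V_0/8\ge c_1^2r^2/32$, except with probability $O(K^{-2})+O(1/(nr^2))$.

*iii) The truncation.* If $\tau\ge m$, then $\bar g=\tilde g$. Otherwise $D$ is at least a constant times $n/m^2$. Since $\tau\ge1$, the sum $\sum_a(S^a_{T_a}-2\tau)_+$ is at most the number of pairs of observations that share a block and a cell. This number has mean at most $k_0m^2M/D$. As $|\gamma|\le M$,

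$$E\Big|\int\gamma(\tilde g-\bar g)\Big|\le\frac{M^2m}D=o(r^2),$$

where we used $r^2\ge\sqrt D/n$, from (10).

*iv) Conclusion.* We have $\int gf=\int\gamma\bar g$. Hence $\int gf\ge\Delta:=c_1^2r^2/64$ with probability $1-O(K^{-2})-o(1)$.

Choose $x$ and $K$ large, and then $C$ large. By (10), (11) and $k\ell'\asymp n$, conditions (8) hold with $G=4\chi$ and $v=4K^2(r^2+D/n)$. Take $\lambda$ as in Lemma B.1. Conditionally on $g$, that lemma shows that $W_k$ and $\widetilde W_k$ are both as close to one as we wish, with probability as close to one as we wish. By (4), Theorem 3.1(ii) follows. ∎

## C The lower bounds

### C.1 A general proposition

Let $D\le n^2$. For each cell $Q_a$, let $\varphi_a$ be a nonzero function supported in $Q_a$, with $|\varphi_a|\le1$ and $\int\varphi_a=0$. Let $\theta$ be a random element of $\{-1,1\}^D$ and put $\varphi_\theta=\sum_a\theta_a\varphi_a$. For $O\subset\{1,\dots,D\}$, $t\in\mathbb C$ and $n'\le n$, define

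$$H_O(x_1,\dots,x_{n'})=E_\theta\Big[\prod_{a\in O}\theta_a\prod_{i\le n'}\{1+t\varphi_\theta(x_i)\}\Big].$$

Suppose that $0<r\le1/4$, $0<\zeta\le1$ and $I\ge0$ satisfy, for all $O$ and $n'$,

$$\|H_O\|_1\le\zeta^{|O|}\ \text{ if }t=r,\qquad\|H_O\|_1\le e^{4I}\zeta^{|O|}\ \text{ if }|t|\le2r.\tag{12}$$

Put $J=\lceil\log_2(2+I)\rceil$. Let $\ell\le n$ be a power of two, and put $\ell_j=2^{j-J}\ell$ for $1\le j\le J$. Assume that

$$\ell_1\ge1,\qquad\text{and either }\ \zeta=1\ \text{ or }\ \ell_1\ge nr/(D\zeta).\tag{13}$$

**Proposition C.1** *For each $\varepsilon>0$ there are $c_*\in(0,1]$ and $C_*$, depending only on $\varepsilon$ and $\rho$, such that the following holds for large $n$. Suppose that $\psi$ is $\eta$-similar or $\eta$-unbiased on $\mathcal P_\ell$, and that*

$$nr\zeta\le c_*\ell,\qquad\log(1/\eta)\ge C_*(J\ell+2^J\log n).\tag{14}$$

*Then the power of $\psi$ under i.i.d. observations with density $1+r\varphi_\theta$, averaged over $\theta$, is within $\varepsilon$ of $\alpha$.*

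The proof occupies the next three subsections. In them, $C$ denotes constants depending at most on $\rho$.

### C.2 A family of null processes

Fix $\theta$ and put $w_j=n^{-7}\rho^{\ell_j}$. Independently at each time $i\in\mathbb Z$, place a mark $(j,a,e)$, with $1\le j\le J$, $1\le a\le D$ and $e=\pm1$, with probability

$$\frac{w_j-\nu_j\theta_ae}{2D},\qquad|\nu_j|\le w_j.\tag{15}$$

With probability $1-\sum_jw_j$, place no mark. A mark of level $j$ at time $i$ covers the times $i,\dots,i+\ell_j-1$.

Given the marks, the observations are independent. At an uncovered time the density is $1+t\varphi_\theta$. At a covered time it is $D(1+e\varphi_a)\mathbb 1_{Q_a}$, where $(j,a,e)$ is the most recent mark covering that time. We say that this mark governs the time. The process is stationary.

Let $\pi_j$ be the probability that time $0$ is governed by a mark of level $j$, and let $\pi=\sum_j\pi_j$. These numbers do not depend on $\nu$ or $\theta$. Since $\sum_j\ell_jw_j\le2n^{-6}$, we have $\ell_jw_j/2\le\pi_j\le\ell_jw_j$. Given that the governing level is $j$, the density of $X_0$ is $1-(\nu_j/w_j)\varphi_\theta$. Introduce parameters $u_j$ by

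$$\nu_j=(1-\pi)w_ju_j/\pi_j,\qquad\text{so that}\qquad|\nu_j|\le2|u_j|/\ell_j.$$

The marginal density is then

$$1+(1-\pi)\Big(t-\sum_ju_j\Big)\varphi_\theta.\tag{16}$$

For $|t|\le1/4$ and large $n$, the process belongs to $\mathcal P_\ell$. Indeed, its bivariate densities are at most $(1+|t|)^2+8\pi D^2\le2$. Moreover, $(X_{i'})_{i'\ge i}$ coincides with a version that ignores all marks at times $\le0$, unless one of these marks covers time $i$. That version is independent of the past, so

$$\beta(i)\le2\sum_{j:\,\ell_j>i}\ell_jw_j\le\rho^i,\qquad\beta(\ell)=0.$$

Let $G(t,u)$ be the rejection probability, averaged over $\theta$. Only marks at fewer than $2n$ times can affect the sample. Hence $G$ is a polynomial of degree at most $3n$, and we extend it to complex arguments. Define

$$F(z_1,\dots,z_J)=G(t,u)-\alpha,\qquad t=z_1,\quad u_j=z_j-z_{j+1},\quad z_{J+1}=0.$$

For real $z$ with $|z_j|\le w_j/4$, the constraint in (15) holds, and by (16) the process satisfies $H_0$ for every $\theta$. It is also a limit of alternatives in $\mathcal P_\ell$, obtained by perturbing $t$ alone. Under either assumption on $\psi$ we therefore have

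$$|F(z)|\le\eta\qquad\text{for real }z\text{ with }|z_j|\le w_j/4.\tag{17}$$

### C.3 Bounds for complex parameters

Write the law of a mark as its value at $\nu=0$, which is a probability not depending on $\theta$, plus the signed part of (15). Expand the product over times. Call a mark *active* if it comes from the signed part.

Fix all marks, and let $O$ be the set of cells that occur an odd number of times among the active ones. The densities at covered times do not involve $\theta$. After averaging over $\theta$, the integral of $\psi$ is thus bounded by $\|H_O\|_1$, where $n'$ is the number of uncovered times.

Put $v=2n\sum_j|\nu_j|/D$. The configurations with $p$ active marks have total absolute weight at most $(Dv)^p/p!$, and under this weight their cells are independent and uniform. Summing cell by cell,

$$\sum_{p\ge0}\frac{(Dv)^p}{p!}E\,\zeta^{|O|}=(\cosh v+\zeta\sinh v)^D\le\exp\big[D\{\zeta v+\min(v,v^2)\}\big].$$

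Suppose that $|u_j|\le4r$ for all $j$ and that $u_j=0$ for $j<j_0$. Then $Dv\le32nr/\ell_{j_0}$. By (13), either $\zeta=1$ or $v\le32\zeta$. In both cases the exponent above is at most $Cnr\zeta/\ell_{j_0}\le Cc_*2^{J-j_0}$.

The term $p=0$ of the expansion is $G(t,0)$. Using (12), we obtain

$$|G(r,u)-G(r,0)|\le\exp(Cc_*2^{J-j_0})-1,\tag{18}$$

$$|G(t,u)|\le\exp(4I+Cc_*2^{J-j_0})\qquad\text{for }|t|\le2r.\tag{19}$$

### C.4 Extrapolation

We show that $F(r,\dots,r)$ is small. Let $K_1$ be a large integer and put $m_j=K_12^{J-j}$. Let $\mathsf T_j$ denote truncation of a polynomial to degree $m_j$ in $z_j$. Then

$$F=\mathsf T_1\cdots\mathsf T_JF+\sum_{j=1}^J(1-\mathsf T_j)\mathsf T_{j+1}\cdots\mathsf T_JF.\tag{20}$$

We evaluate each term at $(r,\dots,r)$.

*i) The remainders.* In the $j$th remainder, fix $z_1=\dots=z_{j-1}=r$ and let $z_j,\dots,z_J$ range over the complex discs of radius $2r$.

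If $j\ge2$, then $t=r$ and $u_i=0$ for $i<j-1$, so (18) applies with $j_0=j-1$. If $j=1$, we use (19) and $I\le2^J$. In both cases $|F|\le\exp(C2^{J-j})$ on these discs.

By Cauchy's estimates, a monomial of total degree $p$ in the free variables contributes at most $2^{-p}\exp(C2^{J-j})$. Hence the remainders add up to at most

$$\sum_{j=1}^J2^{J-j}\,2^{-m_j}\exp(C2^{J-j}).$$

This is at most $\varepsilon/4$ for a suitable $K_1=K_1(\varepsilon)$, whatever the value of $J$.

*ii) The truncated polynomial.* Markov's inequality for polynomials states that $\sup|P'|\le N^2a^{-1}\sup|P|$ on $[-a,a]$ when $P$ has degree at most $N$. Apply it repeatedly to (17). The coefficient of $z_1^{p_1}\cdots z_J^{p_J}$ in $F$ is then at most $\eta\prod_j(36n^2/w_j)^{p_j}$ in absolute value. Since $m_j\ell_j=K_1\ell$,

$$|\mathsf T_1\cdots\mathsf T_JF(r,\dots,r)|\le\eta\prod_j(72n^2/w_j)^{m_j}\le\eta\exp\{CK_1(J\ell+2^J\log n)\}.$$

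By (14), this is at most $\varepsilon/4$ when $C_*$ is large.

*iii) Conclusion.* At $z=(r,\dots,r)$ only $u_J$ is nonzero. So (18), with $j_0=J$, gives

$$|F(r,\dots,r)+\alpha-G(r,0)|\le e^{Cc_*}-1\le\varepsilon/4$$

when $c_*$ is small. Finally, $G(r,0)$ differs from the averaged i.i.d. power by at most the probability that a mark occurs at a relevant time. This probability is at most $2Jn^{-6}$, which proves Proposition C.1. ∎

### C.5 Proof of Theorem 4.1

Replace $\ell$, as the length used in Proposition C.1, by the largest power of two not exceeding it. This affects only constants. Put $r=c_2\,r(n,\ell)$, with $c_2$ small. For large $n$ we have $r\le1/\log n$ and $nr^2\ge2$.

Let the $\varphi_a$ be rescaled copies of one smooth nonzero function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Take $\kappa=\lfloor(c_3/r)^{1/s}\rfloor$ and $D=\kappa^d$, with $c_3$ small enough that $r\varphi_\theta$ satisfies (S). Then $D\le n^2$ for large $n$, and the i.i.d. alternatives $1+r\varphi_\theta$ belong to $\mathcal A(r\|\varphi\|_1)$.

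Let the signs $\theta_a$ be independent and symmetric. We check (12) with

$$\zeta=\min\big\{1,\ 2r\sqrt{n/D},\ 2rn/D\big\},\qquad I=nr^2\min(1,nr^2/D).$$

*i) The case $t=r$.* Condition on the cells in which the $n'$ points fall, and let $N_a$ be the counts. The norm of $H_O$ then factorizes over cells. A cell outside $O$ contributes one. A cell in $O$ contributes the total variation distance between $N_a$ draws from $D(1+r\varphi_a)\mathbb 1_{Q_a}$ and $N_a$ draws from $D(1-r\varphi_a)\mathbb 1_{Q_a}$.

These two densities have Hellinger affinity at least $1-r^2$, so the distance is at most $\min(1,r\sqrt{2N_a})$. Also $E\prod_{a\in O}N_a\le(n/D)^{|O|}$. Jensen's inequality and $\sqrt{N_a}\le N_a$ now give the first bound in (12).

*ii) The case $|t|\le2r$.* Let $\xi_a$ be independent symmetric signs. Put $\omega=|t|^2\int\varphi^2$ and $y=4nr^2/D$. Then

$$\|H_O\|_2^2=E\Big[\prod_{a\in O}\xi_a\Big(1+\frac\omega D\sum_a\xi_a\Big)^{n'}\Big]\le(\tanh y)^{|O|}(\cosh y)^D.\tag{21}$$

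The inequality follows by comparing power series with that of $\exp(y\sum_a\xi_a)$, all mixed moments of the signs being nonnegative.

The function $H_O$ vanishes unless every cell of $O$ contains a point. This event has measure at most $\min(1,n/D)^{|O|}$. The Cauchy–Schwarz inequality and $\log\cosh y\le\min(y,y^2/2)$ give the second bound in (12).

*iii) The remaining conditions.* We have

$$nr\zeta\le2\min\big\{nr,\ n^{3/2}r^2D^{-1/2},\ n^2r^2/D\big\}.$$

For $\ell\ge b_n$, the maximum in (2) is attained by one of its last three terms. Since $D\asymp r^{-d/s}$, it follows that $nr\zeta\le c_*\ell$ when $c_2$ is small.

Next, $I\le nr^2\zeta\le r\ell\le\ell/\log n$. Hence $2^J\log n=O(\ell)$, and $\ell_1\ge\ell/(2+I)\ge1$.

To complete (13), suppose that $\zeta<1$. If $D\ge n$, then $nr/(D\zeta)=1/2\le\ell_1$. If $D<n$, then

$$\frac{nr}{D\zeta}=\frac12\sqrt{n/D}=\frac{nr\zeta}{4nr^2}\le\frac{\ell}{2+I}\le\ell_1,$$

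because $2+I\le2nr^2$.

Finally, $I\le n^2r^4/D=O((r/r_n)^{4+d/s})$ and $r/r_n=O(\ell/b_n)$. So $J=O(\log(2+\ell/b_n))$, and the assumption on $\eta$ implies (14). Proposition C.1 gives the theorem. ∎

### C.6 Proofs of Corollary 4.2 and Theorem 5.1(iii)

For the upper bounds in the corollary, use Theorem 3.1. In (i) and (ii) take $\ell=\lceil\{\Lambda_n+\log(Mn)\}/\log(1/\rho)\rceil$.

Inequality (21) with $O=\emptyset$ gives the usual lower bound $cr_n$ for every test whose size under independence is at most $\alpha+o(1)$. This settles the lower bounds when $\Lambda_n$, or $\ell$ in (iii), is at most a constant multiple of $b_n$.

Otherwise apply Theorem 4.1, with a tolerance smaller than $1-\alpha-\varepsilon$. For (iii) it applies directly. For (ii), take $\ell$ to be a small multiple of $\Lambda_n/\log(2+\Lambda_n/b_n)$. Part (i) follows from (ii), the properties of (2), and the monotonicity of $R_n$.

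For Theorem 5.1(iii) we may assume $a_n>0$ and $\gamma\neq0$. Use Proposition C.1 with

$$D=1,\quad\theta=1,\quad\varphi_1=\gamma/\|\gamma\|_\infty,\quad r=a_n\|\gamma\|_\infty,\quad\zeta=1,\quad I=nr^2.$$

Condition (12) holds because $\|H_O\|_1=1$ for $t=r$, and $\|H_O\|_2\le(1+|t|^2)^{n/2}$ for complex $t$.

Given $\varepsilon$, let $\ell$ be a power of two within a factor two of $c_\varepsilon\Lambda_n/\log(2+\Lambda_n/\sqrt n)$. Then $nr=o(\ell)$. Consequently $I\le\ell/\log n$ and $I\le\Lambda_n^2/n$ for large $n$. Thus (13) holds, and so does (14) if $c_\varepsilon$ is small. Since $\varepsilon$ is arbitrary, $E\psi_n\to\alpha$. ∎

## D Proof of Theorem 5.1(ii)

Let $Z$ be standard normal. Choose a function $U$ with bounded derivatives of all orders and values in a compact subset of $(0,1)$, such that $EU(Z)=\alpha$ and

$$\sup_y\big|EU(Z+y)-\{1-\Phi(z_\alpha-y)\}\big|\le\varepsilon.$$

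One obtains it by smoothing the indicator of $(z_\alpha,\infty)$, adjusting its location, and mixing with the constant $\alpha$. Put $u(t,x)=EU(x+\sqrt{1-t}\,Z)$. Then $u_t+u_{xx}/2=0$, and $u$ has bounded derivatives on $[0,1]\times\mathbb R$.

Take $\ell=\lceil\{\Lambda_n+2\log(Mn)\}/\log(1/\rho)\rceil$, which is $o(\sqrt n)$. Use blocks of length $p$ separated by gaps of length $\ell$, where $\ell=o(p)$ and $p=o(\sqrt n)$. Treating the blocks as independent changes expectations of tests by at most $e^{-\Lambda_n}/n$.

Reserve the first $k_0$ blocks, where $p=o(k_0)$ and $k_0=o(n/p)$. The number $k$ of remaining blocks satisfies $kp\sim n$. Let $Y$ denote a block sum of $h$, and let $\hat\sigma^2$ be the average of $Y^2/p$ over the reserved blocks. If $\hat\sigma=0$, set $\psi_n=\alpha$. Otherwise, for the remaining blocks put

$$\xi_j=\frac{Y_j}{\hat\sigma\sqrt{kp}},\qquad S_j=\xi_1+\dots+\xi_j,\qquad e_n=\frac{p}{\hat\sigma\sqrt{kp}}\ge|\xi_j|.$$

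Starting from $W_0=\alpha$, define

$$W_j=W_{j-1}+u_x\Big(\frac{j-1}k,S_{j-1}\Big)\,\xi_j\,\mathbb 1\big\{e_n\|U'\|_\infty\le\min(W_{j-1},1-W_{j-1})\big\},$$

and let $\psi_n=W_k$. The sequence stays in $[0,1]$. Under $H_0$, with independent blocks, it is a martingale given the reserved blocks. This proves the similarity claim.

Along the local alternatives, the geometric decay of covariances gives $EY^2/p\to\sigma^2$. Since $EY^4\le p^2EY^2$, the variance of $\hat\sigma^2$ is $O(p/k_0)$. Hence $\hat\sigma\to\sigma$ and $e_n\to0$ in probability. Conditionally on the reserved blocks, $kE\xi_1\to\delta/\sigma$ and $kE\xi_1^2\to1$ in probability. By Lindeberg's theorem, $S_k$ converges in law to $Z+\delta/\sigma$.

Taylor's formula and the heat equation give

$$u\Big(\frac jk,S_j\Big)-u\Big(\frac{j-1}k,S_{j-1}\Big)=u_x\xi_j+\frac12u_{xx}\Big(\xi_j^2-\frac1k\Big)+O\big(|\xi_j|^3+|\xi_j|/k+k^{-2}\big),$$

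with derivatives evaluated at $((j-1)/k,S_{j-1})$. The absolute values of the remainders add up to $o_p(1)$. The partial sums of the second terms are uniformly $o_p(1)$. Indeed, their predictable part is $O(|kE\xi_1^2-1|)$, and their martingale part has conditional variance $O(e_n^2\,kE\xi_1^2)$, so that Doob's inequality applies.

It follows that the recursion for $W_j$, with the indicator omitted, stays uniformly within $o_p(1)$ of $u(j/k,S_j)$. The latter lies in a compact subset of $(0,1)$. With probability tending to one, the indicator is therefore never zero. Thus $W_k=U(S_k)+o_p(1)$, and $E\psi_n\to EU(Z+\delta/\sigma)$. ∎

## References

[1] Acharya, J., Sun, Z. and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. *Advances in Neural Information Processing Systems* **31**.

[2] Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30** 448-471.

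[3] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115-1122.

[4] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071-1095.

[5] Cohen, A. and Sackrowitz, H. B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist.* **3** 959-964.

[6] Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Nat. Acad. Sci. U.S.A.* **53** 274-275.

[7] Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

[8] Götze, F. and Künsch, H. R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* **24** 1914-1933.

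[9] Gouriéroux, C. and Tenreiro, C. (1996). Local power properties of kernel based goodness of fit tests. Working paper, revised version. Published in *J. Multivariate Anal.* **78** (2001) 161-190.

[10] Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31** 333-337.

[11] Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. *Econometrica* **72** 937-946.

[12] Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

[13] Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. *Econometrica* **89** 2497-2516.

[14] Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* **22** 165-179.

[15] Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society, Providence.

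[16] McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

[17] Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* **32** 261-358.

[18] Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, Cham.

[19] Volkonskiĭ, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions. I. *Theory Probab. Appl.* **4** 178-197.

[20] Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. Ser. B* **86** 1-27.
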